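# ON OVERSMOOTHING BY THE $L_2$-CROSS-VALIDATED KERNEL DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

*Abstract*: We ask whether the $L_2$ cross-validated smoothing factor must at least tend to zero. On the line, for a symmetric kernel $K$ satisfying mild regularity conditions, it does so for every density if and only if

$$\int_0^\infty (2K-K*K)(x)\,x^{p-1}\,\mathrm dx\neq0\quad\text{for all }0<p<1 .$$

In the plane, with one smoothing factor per coordinate, no symmetric bounded unimodal density $K$ with finite mean has this property: an infinite peak in the first variable can cause the second variable to be oversmoothed. For densities $f_1(x)f_2(y)$ with $f_2\in L_2$, we determine exactly when this happens. In high dimensions, even a single smoothing factor can stay away from zero when the kernel is uniform on a cube.

*AMS Subject Classifications*: 62G07, 62G20.

*Keywords*: density estimation, cross-validation, oversmoothing, convergence in distribution, Mellin transform.

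## 1. Introduction

The least one can ask of an automatic density estimate is that it gives about the right probability to every interval or rectangle. Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$. For a univariate kernel $K$ and $h\in(0,\infty)^d$, put

$$K_h(x)=\prod_{i=1}^d\frac1{h_i}K\Big(\frac{x_i}{h_i}\Big),\qquad f_{nh}(x)=\frac1n\sum_{j=1}^nK_h(x-X_j).$$

The $L_2$ cross-validation criterion (Rudemo, 1982; Bowman, 1984) is

$$C_n(h)=\int f_{nh}^2-\frac2{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).$$

Since a minimum need not be attained, we let $H_n$ be any measurable choice with $C_n(H_n)\le\inf C_n+1/n$. We write $f_n=f_{nH_n}$ and

$$\Delta_n=\sup_x\Big|\int_{y\le x}(f_n-f)(y)\,\mathrm dy\Big| .$$

Devroye (1989) proved that $f_n$ is not $L_1$ consistent when $K$ is a symmetric bounded unimodal density, $f$ is monotone on $[0,\infty)$ and $x^{3/4}f(x)\to\infty$ at the origin. That failure comes from undersmoothing, which does no harm to $\Delta_n$. Indeed, $\Delta_n\to0$ exactly when $H_n\to0$ (Lemma 1). Our question is whether the opposite failure can occur, so that $f_n$ does not even converge to $f$ in distribution. The closest earlier work is as follows.

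(A) The method is asymptotically optimal in $L_2$ for smooth densities (Hall, 1983) and, for suitable kernels, whenever $f$ and its univariate marginals are bounded (Stone, 1984). Van Es (1992) treats jumps and kinks, and Sain, Baggerly and Scott (1994) treat smooth multivariate densities. These results do not cover infinite peaks.

(B) For data with many ties, $C_n(h)\to-\infty$ as $h\downarrow0$ if $\int K^2<2K(0)$ (Silverman, 1986, p. 52; Chiu, 1991). This too is undersmoothing. Savchuk, Hart and Sheather (2010) avoid it by using kernels with $\int K^2>2K(0)$, which they call robust to rounding. Their kernels vary with $n$, and they cap the smoothing factor to limit an upward bias.

(C) For other selectors the answer is known. Likelihood cross-validation can oversmooth when $f$ has large tails (Schuster and Gregory, 1981). The discrepancy principle gives $h\to0$ for every density, although it can undersmooth at peaks (Mildenberger, 2011).

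We know of no earlier study of the question for $L_2$ cross-validation. The answer depends on both the kernel and the dimension.

Call a function on the line a *bell* if it is nonnegative, even, bounded, integrable, and nonincreasing on $[0,\infty)$. Set

$$L=2K-K*K,\qquad M(p)=\int_0^\infty L(x)x^{p-1}\,\mathrm dx\quad(0<p\le1).$$

Throughout, $K$ is *admissible*, which means three things:

- $K$ is the difference of two bells, and $\int K=1$.
- Its Fourier transform $k$ is not identically one in any neighborhood of the origin.
- If $L(0+)=0$, then $L(x)=O(x^\gamma)$ as $x\downarrow0$ for some $\gamma>0$.

All symmetric bounded unimodal densities are admissible, as are the usual bimodal and higher order kernels. Note that $M$ is continuous and $M(1)=\frac12$.

**Theorem 1.** *Let $d=1$ and let $K$ be admissible.*

(i) *If $M$ has no zero in $(0,1)$, then $H_n\to0$ and $\Delta_n\to0$ almost surely for every density $f$.*

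(ii) *If $M$ has a zero in $(0,1)$, then there is a monotone density on $[0,1]$ for which $\liminf H_n>0$ and $\liminf\Delta_n>0$ almost surely.*

Lemma 5 of Devroye (1989) states that for a symmetric unimodal density $K$,

$$\int_0^uL\ge\int_0^uK\quad\text{for all }u>0.\tag{1}$$

As $x^{p-1}$ is a mixture of indicators of intervals $(0,u)$, these kernels fall under (i). On the other hand, $pM(p)\to2K(0+)-\int K^2$ as $p\downarrow0$. Hence every admissible kernel with $\int K^2>2K(0+)$ falls under (ii): a fixed kernel that is robust to rounding oversmooths some monotone density.

In the plane, unimodality is no protection. Given univariate densities $f_1,f_2$, let $Z_i$ be the difference of two independent variables with density $f_i$, and let $G_i(u)=P(|Z_i|\le u)$. We say that $G_1$ has *index* $p$ if $G_1(\lambda u)/G_1(u)\to\lambda^p$ as $u\downarrow0$ for all $\lambda>0$. A density proportional to $x^{-a}$ on $(0,1)$ gives index $\min(1,2-2a)$.

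**Theorem 2.** *Let $d=2$, and let $K$ be a symmetric bounded unimodal density with $\int|x|K<\infty$. Assume that*

$$f(x,y)=(1-\theta)f_0(x,y)+\theta f_1(x)f_2(y),\qquad0<\theta\le1,$$

*where $f_0,f_2$ are square integrable densities and $f_1$ is any density. Let $H_n=(U_n,V_n)$ be obtained by minimizing over all $(u,v)$ with $uv\ge\alpha_n$, where $0\le\alpha_n\to0$. Then $U_n\to0$ almost surely, and the following hold.*

(i) *If $G_1$ has index $1$, then $V_n\to0$ almost surely. Conversely, if $\alpha_n\equiv0$ and $V_n\to0$ in probability, then $G_1$ has index $1$.*

(ii) *If $G_1$ has index $p\in(0,1)$, then almost surely $V_n$ approaches the nonempty compact subset of $(0,\infty)$ on which*

$$\Phi(v)=v^{-p}\big(2a_p\,EK(Z_2/v)-b_p\,E(K*K)(Z_2/v)\big)$$

*is maximal. Here $a_p=p\int_0^\infty K(x)x^{p-1}\mathrm dx$ and $b_p=p\int_0^\infty(K*K)(x)x^{p-1}\mathrm dx$.*

(iii) *If $G_1$ has index $0$ and $K$ is normal, then $V_n\to\infty$ almost surely, so that $\int_Bf_n\to0$ for every bounded set $B$.*

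For example, let the first variable be the fourth power of a uniform $[0,1]$ variable, let the second be an independent standard normal, and let $K$ be standard normal. Then $p=\frac12$, and $\Phi(v)$ is proportional to

$$\sqrt v\,\big(2(2+v^2)^{-1/2}-2^{-3/4}(1+v^2)^{-1/2}\big).$$

This has a unique maximum, at $v\approx1.65$. The estimated second marginal thus converges to a normal density whose variance is about $3.74$ instead of $1$.

The reason is that the variance part of $C_n(u,v)$ depends on $uv$ only. At a peak, halving $u$ improves the remaining part by a fixed factor, while doubling a small $v$ costs almost nothing. This exchange continues until $v$ is no longer small. In particular, a lower bound on $uv$, the obvious safeguard against undersmoothing, does not change the limit.

Every $f_1$ in Devroye's class has $G_1(u)\ge\sqrt u$ near zero, so it violates the condition in (i). Index $0$ occurs for $f_1(x)=2/(x\log^2x)$ on $(0,e^{-2})$. Since $\theta$ may be arbitrarily small, the densities covered by (iii) are $L_1$-dense among all bivariate densities.

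One might hope to restore convergence by using the same smoothing factor in all coordinates. That is not always enough.

**Theorem 3.** *Let $K$ be uniform on $[-1,1]$, and minimize over $h=(t,\dots,t)$, $t>0$. For all sufficiently large $d$, there is a compactly supported density on $\mathbb R^d$ for which, almost surely, the selected $t$ exceeds $\frac12$ for all large $n$.*

We have not found the smallest such $d$. Sections 2 and 3 reduce the problem to the study of a deterministic function $\Psi$. The theorems are proved in Sections 4–6, and two analytic lemmas about $\Psi$ are deferred to Section 7.

## 2. Two preliminary lemmas

The letters $c,c'$ denote positive finite constants that do not depend on $n$ or $h$ and may change from line to line. By $h\to0$ we mean $\max h_i\to0$.

**Lemma 1.** *There is a deterministic function $\Delta$ such that $\Delta_n-\Delta(H_n)\to0$ almost surely, $\Delta(h)\to0$ as $h\to0$, and $\inf\{\Delta(h):\max h_i\ge\delta\}>0$ for every $\delta>0$.*

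**Proof.** Let $F$ and $F_n$ be the true and empirical distribution functions, and put $\Delta(h)=\sup|K_h*F-F|$. Then

$$|\Delta_n-\Delta(H_n)|\le\Big(\int|K|\Big)^d\sup|F_n-F|\to0 .$$

The second assertion follows from the uniform continuity of $F$. For the third we may pass to a marginal and assume that $d=1$. Then $\Delta$ is continuous and $\liminf_{h\to\infty}\Delta(h)\ge\frac12$. Finally, $\Delta(h)=0$ would force $k(ht)=1$ for all $t$ near the origin. □

Let $\mu$ be the law of $X_1$, let $D=X_1-X_2$, and define

$$|h|=\prod h_i,\quad B_h=\prod[-h_i,h_i],\quad G(h)=P(D\in B_h),\quad W(h)=G(h)/|h| .$$

Products and quotients of vectors are taken coordinatewise. The density $g(x)=\int f(y)f(x+y)\,\mathrm dy$ of $D$ satisfies $g\le g(0)=\int f^2$. It is continuous if $f\in L_2$. In general it is lower semicontinuous, as one sees by truncating $f$.

**Lemma 2.** *For every density $f$:*

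(a) $G(\lambda h)\le3^d\prod(1+\lambda_i)\,G(h)$ *for all $\lambda\in[0,\infty)^d$.*

(b) $\sup_x\mu(x+B_h)\le3^d\sqrt{G(h)}$.

(c) *If $J(x)=\prod J_i(x_i)$ is a product of bells, then $EJ(D/h)\le cG(h)$.*

(d) *If $f\in L_2$, then $W$ is bounded. Otherwise $W(h)\to\infty$ as $h\to0$.*

**Proof.** Partition $\mathbb R^d$ into cells $Q$ with sides $h_1,\dots,h_d$. Then $\sum\mu(Q)^2\le G(h)$. If $D\in B_{\lambda h}$, the cells of $X_1$ and $X_2$ differ by one of at most $\prod(2\lambda_i+3)$ shifts. By the Cauchy–Schwarz inequality each shift has probability at most $\sum\mu(Q)^2$, which gives (a). Part (b) holds because $x+B_h$ meets at most $3^d$ cells.

For (c), write

$$J_i(x)=\int_0^{\|J_i\|_\infty}I_{\{J_i(x)>s\}}\,\mathrm ds.\tag{2}$$

The level sets are centered intervals whose half-lengths $r_i(s)$ satisfy $\int_0^{\|J_i\|_\infty}(1+r_i(s))\,\mathrm ds<\infty$, so (a) applies. Part (d) follows from the properties of $g$. □

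On the line, (a) gives $W(u)\le6W(t)$ for $u\ge t$.

## 3. A uniform approximation of the criterion

Put $R=(\int K^2)^d$ and

$$\Psi(h)=E(2K_h-K_h*K_h)(D).$$

A convolution of bells is a bell (Wintner, 1938). Thus $\prod K(x_i)$ and $\prod(K*K)(x_i)$ are linear combinations of products of bells, and $|\Psi|\le cW$. We shall also use the trivial bound $|C_n(h)|\le c/|h|$.

**Lemma 3.** *For every density $f$, almost surely for all large $n$, the inequality*

$$\Big|C_n(h)-\frac R{n|h|}+\Psi(h)\Big|\le cn^{-1/5}\Big(W(h)+\frac1{n|h|}\Big)$$

*holds for all $h\in(0,\infty)^d$.*

**Proof.** Fix a closed centered box $B$, whose sides may be infinite. Let $\pi=P(D\in B)$, and let $\pi_n$ be the proportion of pairs $i\ne j$ with $X_i-X_j\in B$. Put $\Gamma=\pi+1/n$, $\varepsilon=n^{-1/5}$, $m=\lfloor n/2\rfloor$, and

$$q_m(x)=\frac1m\sum_{j=m+1}^{2m}I_{\{X_j\in x+B\}},\quad T=\frac1m\sum_{i=1}^mq_m(X_i),\quad T'=\frac1m\sum_{j=m+1}^{2m}\mu(X_j+B).$$

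By Lemma 2(b), $\sup_x\mu(x+2B)\le6^d\sqrt\Gamma$. A translate of $B$ that contains $X_j$ lies in $X_j+2B$. The binomial tail bound, applied conditionally on each $X_j$, therefore shows that $\sup q_m\le c\sqrt\Gamma$ outside an event of probability at most $n\exp(-c'\sqrt n)$.

Consider an average of $m$ i.i.d. variables with values in $[0,c\sqrt\Gamma]$ and mean at most $2\Gamma$. By Bernstein's inequality, it differs from its mean by more than $\varepsilon\Gamma$ with probability at most

$$2\exp(-c'n\varepsilon^2\sqrt\Gamma)\le2\exp(-c'n^{1/10}).$$

Apply this first to $T'$, whose mean is $\pi$. Then apply it to $T$ given $X_{m+1},\dots,X_{2m}$, when the conditional mean is $T'$. We obtain

$$P(|T-\pi|>2\varepsilon\Gamma)\le c\exp(-c'n^{1/10}),$$

with constants independent of $B$.

Following Hoeffding (1963), we note that $\pi_n$ is the average of $T$ over all permutations of the data. By Jensen's inequality,

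$$E(|\pi_n-\pi|-2\varepsilon\Gamma)_+\le E(|T-\pi|-2\varepsilon\Gamma)_+\le c\exp(-c'n^{1/10}).$$

Hence $P(|\pi_n-\pi|>3\varepsilon\Gamma)\le cn^{6/5}\exp(-c'n^{1/10})$.

Now take the $(n^2+1)^d$ boxes whose half-sides are quantiles of $|D_i|$ of orders $j/n^2$, with $0$ and $\infty$ as the extreme values. Every nondegenerate centered box, with or without its faces, lies between two of these whose probabilities differ by at most $d/n^2$. Degenerate boxes almost surely contain no difference $X_i-X_j$. By the Borel–Cantelli lemma, almost surely for all large $n$,

$$|\pi_n-\pi|\le4\varepsilon(\pi+1/n)\quad\text{for all centered boxes.}$$

Write $\pi_n[J]$ for the average of $J((X_i-X_j)/h)$ over $i\ne j$. By (2) and Lemma 2(c), for each product of bells $J$,

$$|\pi_n[J]-EJ(D/h)|\le c\varepsilon(G(h)+1/n)\quad\text{for all }h.$$

The lemma follows from this and the identity

$$|h|C_n(h)=\frac Rn+\Big(1-\frac1n\Big)\pi_n\Big[\prod(K*K)(x_i)\Big]-2\pi_n\Big[\prod K(x_i)\Big].\qquad\square$$

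**Lemma 4.** *Assume that each point $(t,\dots,t)$ is a candidate in the minimization for all large $n$. If $f\in L_2$, then $H_n\to0$ almost surely.*

**Proof.** Here $W$ is bounded and $\Psi(h)=\int f^2-\int(f-K_h*f)^2$. Lemma 3 gives

$$-\Psi(H_n)-o(1)\le C_n(H_n)\le-\Psi(t,\dots,t)+o(1)$$

for every $t>0$. Therefore $\int(f-K_{H_n}*f)^2\to0$. Let $h\in[0,\infty]^d$ be a limit point of $H_n$. By Plancherel's theorem and Fatou's lemma, $\prod k(h_is_i)=1$ for almost all $s$ near the origin, where $k(\pm\infty)=0$. Admissibility forces $h=0$. □

## 4. Proof of Theorem 1

For (i), Lemma 4 lets us assume that $f\notin L_2$. Lemma 5 below then shows that $\sup\Psi=\infty$. Since $C_n(h)\to-\Psi(h)$ for each $h$, we have $C_n(H_n)\to-\infty$. As $|C_n(h)|\le c/h$, it follows that $H_n\to0$.

For (ii), let $p$ be the largest zero of $M$, so that $M>0$ on $(p,1]$. Fix $0<\delta<\min(p/4,(1-p)/2)$, put $a=1-p/2$, and let $f$ be proportional to

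$$\psi(x)=x^{-a}(1-x^\delta)$$

on $(0,1)$. This density is decreasing.

Since $a-\delta>\frac12$, the function $g(x)$ differs by a bounded amount from a constant multiple of $\int_0^\infty\psi(y)\psi(|x|+y)\,\mathrm dy$. Expanding the product and rescaling $y$, we get

$$g(x)=c_0|x|^{p-1}-c_1|x|^{p+\delta-1}+c_2|x|^{p+2\delta-1}+O(1)$$

uniformly in $x\ne0$, with $c_0,c_1,c_2>0$. The first term contributes nothing to $\Psi(h)=2\int_0^\infty L(x)g(hx)\,\mathrm dx$, because $M(p)=0$. Thus, as $h\downarrow0$,

$$h\Psi(h)\sim-2c_1M(p+\delta)h^{p+\delta},\qquad G(h)=O(h^p).$$

By Lemma 3, there is an $h_0>0$ such that for all large $n$ and all $h\le h_0$,

$$hC_n(h)\ge c'\big(n^{-1}+h^{p+\delta}\big)-cn^{-1/5}h^p .$$

The last term is controlled by

$$n^{-1/5}h^p=(n^{-1})^{1/5}(h^{p+\delta})^{4/5}h^{(p-4\delta)/5}\le\big(n^{-1}+h^{p+\delta}\big)h^{(p-4\delta)/5}.$$

After decreasing $h_0$, we have $C_n(h)\ge\frac12c'h^{p+\delta-1}\ge2$ for $h\le h_0$. But $\inf C_n\le0$, since $C_n(h)\to0$ as $h\to\infty$. Hence $H_n>h_0$ for all large $n$.

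In both parts, the assertion about $\Delta_n$ follows from Lemma 1. □

## 5. Proof of Theorem 2

Write $W_i,\Psi_i$ for the univariate functions $W,\Psi$ associated with $f_i$. If $f_1\in L_2$, then $W_1(u)\to2\int f_1^2$, so $G_1$ has index $1$ and Lemma 4 proves the theorem. We therefore assume that $f_1\notin L_2$, so that $W_1(0+)=\infty$. Define

$$S(t)=\sup_{u\ge t}\Psi_1(u).$$

Lemma 6 below provides two facts: $S\ge c'W_1$, and $G_1$ has index $1$ whenever $S$ is slowly varying at zero.

*Reduction to the product component.* Let $W^*,\Psi^*$ be associated with $f^*(x,y)=f_1(x)f_2(y)$. With $A_i(u)=EK(Z_i/u)$ and $B_i(u)=E(K*K)(Z_i/u)$, we have

$$uv\,\Psi^*(u,v)=2A_1(u)A_2(v)-B_1(u)B_2(v),\qquad W^*(u,v)=W_1(u)W_2(v)\le cW_1(u).$$

As $v\downarrow0$, both $A_2(v)/v$ and $B_2(v)/v$ tend to $\rho=\int f_2^2$. So there is a function $\omega$ with $\omega(0+)=0$ such that

$$|\Psi^*(u,v)-\rho\Psi_1(u)|\le\omega(v)W_1(u).\tag{3}$$

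Let $J$ be a bell, and define $J_h$ in the same way as $K_h$. In the expansion of $EJ_h(D)=\int f\cdot(J_h*f)$, the term quadratic in $f_0$ is bounded. The mixed term is at most $2\|f_0\|_2\|J_h*f^*\|_2\le c\sqrt{W^*}$, by Lemma 2(c) applied to $J*J$. Taking for $J$ the functions $K$, $K*K$ and $I_{[-1,1]}$, we deduce from Lemma 3 that almost surely, for all large $n$ and all $(u,v)$,

$$\Big|C_n(u,v)-\frac R{nuv}+\theta^2\Psi^*\Big|\le cn^{-1/5}\Big(W^*+\frac1{nuv}\Big)+c\big(1+\sqrt{W^*}\big).\tag{4}$$

Given $t$, choose $u\ge t$ with $\Psi_1(u)\ge S(t)/2$, and take $v$ small and independent of $t$. By (3) and (4),

$$\limsup_nC_n(H_n)\le-c'W_1(t)+c\big(1+\sqrt{W_1(t)}\big).$$

Letting $t\downarrow0$ shows that $C_n(H_n)\to-\infty$. Hence $w_n=U_nV_n\to0$. Moreover, (4) gives

$$C_n(u,v)\ge\frac R{2nuv}-c(1+W^*(u,v)).$$

As $W^*(u,v)\le c/u$, we conclude that $U_n\to0$, and also that for large $n$,

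$$1/n\le cG_1(U_n)G_2(V_n).\tag{5}$$

*Comparison along a hyperbola.* By Lemma 2(a) and the bound $G_2(v)\le c\min(v,1)$, we have $W^*(w/v,v)\le cW_1(w)$ for all $v$. Together with (5), this shows that the right side of (4) is $o(W_1(w_n))$, uniformly on the hyperbola $uv=w_n$. Every point of this hyperbola is a candidate, and $R/(nuv)$ is constant on it. Therefore

$$\Phi_{w_n}(V_n)\ge\sup_v\Phi_{w_n}(v)-o(1),\qquad\text{where }\Phi_w(v)=\frac{\Psi^*(w/v,v)}{W_1(w)}.\tag{6}$$

Suppose that $G_1$ has index $p\in[0,1]$. By (2), Lemma 2(a) and dominated convergence, $A_1(u)/G_1(u)\to a_p$ and $B_1(u)/G_1(u)\to b_p$, where we set $a_0=K(0+)$ and $b_0=(K*K)(0)$. Thus, as $w\downarrow0$, $\Phi_w$ tends to the continuous function $\Phi$ uniformly on compact subsets of $(0,\infty)$.

To handle the two ends, we use

$$|\Phi_w(v)|\le c\min(v,1)\,G_1(w/v)/G_1(w).$$

Since $G_1$ is monotone,

$$\limsup_{w\downarrow0}\ \sup_{v\ge v_0}|\Phi_w(v)|\le cv_0^{-p}.\tag{7}$$

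If $p<p'<1$, then $G_1(2u)\le2^{p'}G_1(u)$ for small $u$. Iterating this and using $G_1\le1$ gives $G_1(\lambda w)\le c\lambda^{p'}G_1(w)$ for small $w$ and all $\lambda\ge1$. Consequently

$$|\Phi_w(v)|\le cv^{1-p'}\qquad(v\le1,\ w\text{ small}).\tag{8}$$

If $0<p<1$, then (7) and (8) make both ends negligible. Also $\Phi(v)\sim pM(p)\rho v^{1-p}$ as $v\downarrow0$, and $M(p)>0$ by (1). So $\Phi$ has a positive maximum, attained on a compact set, and (6) proves (ii).

If $p=1$, then $2\Phi(v)=\rho-\int(f_2-K_v*f_2)^2$. For every $\delta>0$ we have $\sup_{v\ge\delta}\Phi(v)<\rho/2=\Phi(0+)$. By (6) and (7), $V_n\to0$.

If $p=0$ and $K$ is standard normal, then

$$2\pi\Phi(v)=E\big(2Y^2-\tfrac12Y\big),\qquad Y=\exp(-Z_2^2/4v^2).$$

This is less than $\frac32$ for each $v$, and tends to $\frac32$ as $v\to\infty$. By (6) and (8), $V_n\to\infty$. The second marginal of $f_n$ is at most $K(0)/V_n$, which completes (iii).

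*The converse in* (i). Let $\alpha_n\equiv0$ and let $V_n\to0$ in probability. Fix $\Lambda>1$, $N\ge1$ and $v>0$. Let $t\downarrow0$, and take the sample size to be $n=\lceil N/G_1(t)\rceil$.

By (5), $nG_1(U_n)\to\infty$ in probability, whereas $nG_1(\Lambda t)\le6\Lambda(N+1)$. Thus $P(U_n>\Lambda t)\to1$. Recalling that $W_1(u)\le6W_1(t)$ for $u\ge t$, we obtain from (3) and (4)

$$C_n(H_n)\ge-\theta^2\rho S(\Lambda t)-o_P(W_1(t)).$$

Since $1/(nt)\le W_1(t)/N$, the same two inequalities give

$$\inf_{u\ge t}C_n(u,v)\le-\theta^2\rho S(t)+\Big(\frac{2R}{Nv}+6\omega(v)+o_P(1)\Big)W_1(t).$$

Comparing these bounds, we find that

$$\theta^2\rho\,\limsup_{t\downarrow0}\frac{S(t)-S(\Lambda t)}{W_1(t)}\le\frac{2R}{Nv}+6\omega(v).$$

Let $N\to\infty$ and then $v\downarrow0$. As $S$ is nonincreasing and $S\ge c'W_1$, it follows that $S(\Lambda t)/S(t)\to1$. So $S$ is slowly varying, and $G_1$ has index $1$ by Lemma 6. □

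## 6. Proof of Theorem 3

Choose $m=\lfloor d/7\rfloor$ disjoint blocks of seven coordinates, and fix a small $\eta>0$. Pick a block $I$ uniformly at random, and let $e_I$ be the unit vector of its first coordinate. Given $I$, let $\xi$ have independent coordinates, uniform on $[0,\eta]$ inside the block and on $[0,\eta/d]$ outside it. Let $T$ be independent of $(I,\xi)$, with $P(T\le r)=r^3$ on $[0,1]$. Then

$$X=T(e_I+\xi)$$

has a compactly supported density. Let primes denote an independent copy, and let $D=X-X'$. Abbreviating $(t,\dots,t)$ to $t$, we have

$$(2t)^d\Psi(t)=2G(t)-G^\circ(t),\qquad G^\circ(t)=E\prod_i\Big(1-\frac{|D_i|}{2t}\Big)_+ .$$

We first bound $G$ from above. Put $T^*=\max(T,T')$. If $I\ne I'$, then $\|D\|_\infty\ge(1-\eta)T^*$. If $I=I'$, the seven coordinates of the common block show that, given $T$ and $T'$, the event $\|D\|_\infty\le t$ has probability at most $\min(1,(2t/\eta T^*)^7)$. Since $P(T^*\le r)=r^6$ on $[0,1]$,

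$$G(t)\le\Big((1-\eta)^{-6}+\frac7m\Big(\frac2\eta\Big)^6\Big)t^6 .$$

Next let $t\le\frac12$, and consider the event that $I\ne I'$ and $T^*\le2t$. As $\|\xi\|_1\le8\eta$, the vector $D$ is then within $\ell_1$-distance $32\eta t$ of $Te_I-T'e_{I'}$. The product in $G^\circ$ has Lipschitz constant $1/(2t)$ for this distance, so it is at least

$$(1-T/2t)(1-T'/2t)-16\eta .$$

Since $E(1-T/2t)_+=2t^3$ and $P(T^*\le2t)=64t^6$,

$$G^\circ(t)\ge(1-1/m)(4-1024\eta)\,t^6 .$$

Take $\eta$ small and then $m$ large, so that $G(t)\le\frac54t^6$ and $G^\circ(t)\ge\frac72t^6$. For $t\le\frac12$ this gives $\Psi(t)\le-2^{-d}t^{6-d}$ and $W(t)\le\frac54t^{6-d}$. By Lemma 3, almost surely for all large $n$,

$$C_n(t)\ge2^{-d-1}t^{6-d}\ge2^{-7}\qquad\text{for all }t\le\tfrac12 .$$

Since $\inf C_n\le0$, the theorem follows. □

## 7. Some properties of the function $\Psi$

In this section $d=1$ and $Z=|D|$. Both lemmas recover information about the law of $Z$ from its transform by the signed kernel $L$. They are in the spirit of the Mercerian theorems of Drasin and Shea (1976); see also Bingham, Goldie and Teugels (1987, Chapter 5). We give direct proofs.

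**Lemma 5.** *If $K$ is admissible, $M>0$ on $(0,1]$ and $f\notin L_2$, then $\sup\Psi=\infty$.*

**Proof.** Suppose, to the contrary, that $Q(h)=EL(Z/h)\le Ah$ for some $A>0$ and all $h>0$. Apart from this inequality, we shall only use that $L$ is bounded and integrable on $(0,\infty)$, that $M>0$, and the assumed behavior of $L$ at zero.

*Step 1: we may assume that $L(0+)>0$.* We have $L(0+)=\lim_{p\downarrow0}pM(p)\ge0$. If $L(0+)=0$, then $L(x)=O(x^\gamma)$, so $M$ extends analytically to $-\gamma<\operatorname{Re}p<1$. Hence $M(p)\sim cp^j$ as $p\downarrow0$ for some integer $j\ge0$. The function

$$\tilde L(x)=\int_x^\infty L(y)\,\frac{\mathrm dy}y$$

is bounded and integrable, has Mellin transform $M(p)/p$, and satisfies

$$E\tilde L(Z/h)=\int_0^hQ(u)\,\frac{\mathrm du}u\le Ah .$$

If $j=0$, then $\tilde L(0+)=M(0)>0$. If $j\ge1$, then $\tilde L(x)=-\int_0^xL(y)\,\mathrm dy/y=O(x^\gamma)$, and the order $j$ has dropped by one. After $j+1$ replacements of $L$ by $\tilde L$, we have $L(0+)>0$.

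*Step 2: $Z$ has a finite negative moment.* For $0<p<1$,

$$I(p)\triangleq\int_0^\infty Q_+(h)h^{-p-1}\,\mathrm dh\le\frac A{1-p}+\frac{\|L\|_\infty}p .$$

Since $L\ge c'$ on some interval $(0,x_0]$, there is a small $p_1\in(0,1)$ such that $\int_0^zL(x)x^{p_1-1}\mathrm dx\ge0$ for all $z$. For every $t>0$,

$$E\Big(Z^{-p_1}\int_0^{Z/t}L(x)x^{p_1-1}\,\mathrm dx\Big)=\int_t^\infty Q(h)h^{-p_1-1}\,\mathrm dh\le I(p_1).$$

By Fatou's lemma, $M(p_1)EZ^{-p_1}\le I(p_1)<\infty$.

*Step 3: raising the exponent.* Let $m_0=\min_{[p_1,1]}M>0$. Choose $\eta>0$ such that

$$\int_0^\infty|L(x)|\,|x^p-x^q|\,\frac{\mathrm dx}x\le\frac{m_0}2\qquad\text{whenever }p_1\le q\le p\le1,\ p-q\le\eta .$$

Take such a pair with $p<1$ and $EZ^{-q}<\infty$, and put $w(h)=\min(h^{-p},Nh^{-q})$. The ratio $w(z/x)/w(z)$ always lies between $x^p$ and $x^q$. Fubini's theorem applies because $EZ^{-q}<\infty$, and gives

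$$I(p)\ge\int_0^\infty Q(h)w(h)\,\frac{\mathrm dh}h=E\int_0^\infty L(x)w(Z/x)\,\frac{\mathrm dx}x\ge\frac{m_0}2Ew(Z).$$

Letting $N\to\infty$, we get $EZ^{-p}\le2I(p)/m_0$. Finitely many such steps establish this bound for any $p\in[p_1,1)$. Hence $(1-p)EZ^{-p}$ stays bounded as $p\uparrow1$. However, for every $\delta>0$,

$$\liminf_{p\uparrow1}\,(1-p)EZ^{-p}\ge2\inf_{|x|\le\delta}g(x).$$

The right side tends to infinity as $\delta\downarrow0$, because $g$ is lower semicontinuous and $g(0)=\infty$. This is a contradiction. □

**Lemma 6.** *Let $K$ be a symmetric bounded unimodal density with finite mean, let $f$ be any density, and put $S(t)=\sup_{u\ge t}\Psi(u)$. Then $c'W\le S\le cW$. If $S$ is slowly varying at zero, then $W(t)\sim2S(t)$ as $t\downarrow0$, so that $G$ has index $1$.*

**Proof.** The upper bound follows from $\Psi(u)\le cW(u)\le6cW(t)$ for $u\ge t$.

For the lower bound, note that $L(0+)\ge K(0+)>0$, so $L\ge c'$ on some $(0,x_0]$. By (1), $\int_0^xL\ge\int_0^{x_0}K>0$ for $x\ge x_0$. The moment assumption gives $\int_0^\infty|L(y)||y^\beta-1|\,\mathrm dy\to0$ as $\beta\downarrow0$. We can thus fix $\beta>0$ such that

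$$L^\sharp(x)=x^{-1-\beta}\int_0^xL(y)y^\beta\,\mathrm dy$$

is nonnegative everywhere and bounded away from zero on $(0,x_0]$. Then, by Lemma 2(a),

$$\frac{S(t)}\beta\ge\int_t^\infty\Psi(u)\Big(\frac tu\Big)^\beta\frac{\mathrm du}u=\frac1tEL^\sharp(Z/t)\ge c'\,\frac{G(x_0t)}t\ge c'W(t).$$

Now assume that $S$ is slowly varying. Let $\varphi$ be the characteristic function of $f$, and define measures $\nu_t$ on $[0,\infty)$ by

$$\nu_t([0,y])=\frac1{\pi S(t)}\int_0^{y/t}|\varphi|^2 .$$

Parseval's identity for the triangular kernel, whose transform is nonnegative, gives $\int_0^{1/u}|\varphi|^2\le cW(u)\le cS(u)$. Hence $\nu_t([0,y])\le cS(t/y)/S(t)$. By slow variation, this bound tends to $c$ for each $y$, and it is $O(\sqrt y)$ uniformly in $y\ge1$ and small $t$.

Two consequences follow. First, every sequence $t\downarrow0$ has a subsequence along which $\nu_t$ converges vaguely on $[0,\infty)$ to a finite measure $\nu$. Second, for small $t$,

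$$\int_{y>y_1}y^{-1}\,\nu_t(\mathrm dy)\le cy_1^{-1/2}\qquad(y_1\ge1).\tag{9}$$

The Fourier transform $\ell=1-(1-k)^2$ of $L$ satisfies $\ell\le1=\ell(0)$. Also $|\ell(y)|\le c/y$, since $L$ has bounded variation. By (9), Fourier inversion applies and gives

$$\frac{\Psi(\lambda t)}{S(t)}=\int\ell(\lambda y)\,\nu_t(\mathrm dy).\tag{10}$$

The left side is at most $S(\lambda t)/S(t)$, which tends to one. Passing to the limit with the help of (9), we get $\int\ell(\lambda y)\,\nu(\mathrm dy)\le1$. Letting $\lambda\downarrow0$ shows that $\nu$ has mass at most one.

On the other hand, taking the supremum of (10) over $\lambda\ge\Lambda$ gives, for any $y_0>0$,

$$\frac{S(\Lambda t)}{S(t)}\le\nu_t([0,y_0])+\frac c\Lambda\int_{y>y_0}y^{-1}\,\nu_t(\mathrm dy).$$

Let $t\downarrow0$ along the subsequence, and then let $\Lambda\to\infty$. This yields $\nu([0,y_0])\ge1$. Thus every limit $\nu$ is the unit mass at the origin. Using (9) once more,

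$$\frac{W(t)}{2S(t)}=\int\frac{\sin y}y\,\nu_t(\mathrm dy)\to1.\qquad\square$$
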